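\documentclass[envcountsame,runningheads,11pt]{llncs}
\usepackage[margin=1in,paper=letterpaper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\eps}{\varepsilon}

\title{Quantum combinatorial games with chance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Can a quantum opponent load the dice?}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Scholten, Westerbaan and Samardjiska showed that an outcome which a classical player can force in a finite two-player game of perfect information without chance can still be forced against a quantum opponent who makes valid moves. We extend this to probabilistic guarantees, in finite perfect-information games with chance and any number of players, and we drop the assumption of validity. To this end the classical side appends to each of its random moves one check bit, computed with a secret key. Nothing is inspected until the final measurement.

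Suppose that classical opponents win with probability at most $v$, and that a quantum opponent fails the inspection with probability $\eps$. We prove that her probability $W$ of winning undetected satisfies
$\arcsin\sqrt W\le\arcsin\sqrt v+\arcsin\sqrt\eps$,
whatever the size and length of the game. For each $v\in(0,1)$ and all small $\eps$, this bound is sharp for our check bits. With $k$ check bits per random move, and a failed inspection counted as her loss, she can reduce a classical guarantee by a fraction of at most $(k\ln2+2)2^{-k}$, and the leading term is again sharp. Without random moves no check bits are used, and we recover the earlier theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

A good tic-tac-toe player can promise never to lose. A good player of a dice game can only promise to win with a certain probability. In this paper we study what remains of such a promise when the board is stored in a quantum computer and is measured only at the end.

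For promises of the first kind the answer was given by Scholten, Westerbaan and Samardjiska~\cite{SWS}. In their quantum variant of a combinatorial game, a position is a superposition of transcripts and a move is a unitary. A move is \emph{valid} if each transcript in the new support extends, by a legal move, one in the old support. Their main theorem~\cite[Theorem~21]{SWS} says that a player who can classically force an outcome in a set $\mathcal T$ from every transcript in the support can also force it in the quantum variant. Three matters remain open.
\begin{enumerate}
\item The theorem covers two players and no chance. Its authors expect it to extend to more players, chance moves and probabilistic strategies~\cite[Section~5]{SWS}.
\item It protects only guarantees that hold with certainty. By their flaw amplification~\cite[Lemma~24]{SWS}, a valid move can turn a tiny probability of losing into a certain loss.
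\item It assumes that every move of the opponent is valid, although nobody looks at the board while the match is in progress.
\end{enumerate}
All three would be easy to handle if the classical player could measure the board after each move, or keep a quantum copy of it. We allow neither. The only resource we add is a secret classical key, with which a random parity of the board is written next to each random move. The opponent holds these check bits and may do with them, and with the board, whatever she likes. Some secret is needed: with public keys, flaw amplification works as before (Example~\ref{ex:lottery}).

\subsubsection*{Related Work.}
The theorem we strengthen is~\cite[Theorem~21]{SWS}, and we know of no earlier strengthening. Under other rules quantum moves can change the winner. This happens in the framework of Dorbec and Mhalla~\cite{DM}, as shown by Burke, Ferland and Teng~\cite{BFT}, and in Meyer's penny flip~\cite{Meyer}.

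Our check bits are Wegman--Carter tags~\cite{WC}. Attacks on classical protocols by queries in superposition were studied by Damg{\aa}rd et al.~\cite{DFNS} and, for authentication, by Boneh and Zhandry~\cite{BZ}. The closest work is that of Garg, Yuen and Zhandry~\cite{GYZ}. They show that an adversary who receives one superposed message with a sufficiently long three-wise independent tag, and passes verification, can essentially only measure it in the standard basis. So the idea that tags can stand in for measurement is theirs. Our concern is a long adaptive interaction with very short tags. A one-bit tag imitates a measurement only half of the time, so adding up errors round by round gives nothing.

Several of our tools are borrowed. The expansion in Lemma~\ref{lem:record} is a simple instance of Zhandry's recording of queries~\cite{Zha}. Lemma~\ref{lem:cut} is the cut-and-paste identity of communication complexity~\cite{BJKS}. The use of arithmetic and harmonic means in Lemma~\ref{lem:bet} resembles Kitaev's dual certificates for coin flipping, described in~\cite{Moc}. Theorem~\ref{thm:secret} combines the linearity behind the polynomial method~\cite{BBCMW} with the sequence form of a game~\cite{vS}.

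\subsubsection*{Our contribution}
We consider a finite game of perfect information in which the classical players and chance follow fixed, possibly randomized, rules. The remaining players form a single quantum opponent, with private memory and unrestricted operations. She commits a \emph{foul} if the final measurement shows an impossible play or a wrong check bit.

Our main result, Theorem~\ref{thm:main}, uses one secretly keyed check bit per random move. For every quantum opponent with foul probability $\eps$ there is a classical opponent such that, for all sets $E$ of plays,
\[
\arcsin\sqrt{\Pr\nolimits_{\rm quantum}[E\text{ and no foul}]}\ \le\ \arcsin\sqrt{\Pr\nolimits_{\rm classical}[E]}+\arcsin\sqrt\eps .
\]
The classical side need not play well, and no parameter of the game enters the bound. The case without random moves and with $\eps=0$ gives~\cite[Theorem~21]{SWS}, together with its expected extension to more players and chance.

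Theorem~\ref{thm:k} needs no bound on the foul probability. With $k$ check bits per random move, and a foul counted as a loss for the opponent, every guaranteed expected payoff in $[0,1]$ survives up to a factor $1-(k\ln 2+2)2^{-k}$. Theorem~\ref{thm:sharp} gives matching attacks on these check bits. The first bound is attained in the limit for small $\eps$, and the factor in the second is optimal up to $O(2^{-k})$.

Finally, Theorem~\ref{thm:secret} does without check bits when the classical side always has a choice of move and does not announce its strategy. An opponent who never fouls against any pure strategy is then equivalent to a classical one.

\subsubsection*{Organization of the paper.}
Section~\ref{sec:classical} sets up classical games and proves two lemmas about them. Section~\ref{sec:quantum} defines the quantum match and contains the four theorems. Section~\ref{sec:app} applies them to equilibria, and Section~\ref{sec:conclusion} lists what remains open. The attacks are analysed in Appendix~\ref{app:lottery}.

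\section{Formal approach to games with chance}\label{sec:classical}

As in~\cite{SWS}, a position records all moves made so far. By inserting forced skip moves we may assume that all plays have the same length and that the round number determines who moves. We write $z_{<t}$ and $z_{\le t}$ for the prefixes of a string $z$.

\begin{definition}\label{def:game}
A \textbf{game} consists of a finite set $\Sigma$ of moves, a nonempty set of \textbf{legal plays} in $\Sigma^n$, and a set $C\subseteq\{1,\dots,n\}$ of rounds belonging to the \textbf{classical side}. The other rounds belong to the \textbf{opponent}. A \textbf{position} is a prefix of a legal play, and a move $a$ is \textbf{legal} in $h$ if $ha$ is a position.

A \textbf{behaviour} $\beta$ gives a probability distribution $\beta(\cdot|h)$ on $\Sigma$ for each $t\in C$ and $h\in\Sigma^{t-1}$, supported on legal moves when $h$ is a position. Round $t\in C$ is \textbf{random} if $\beta(\cdot|h)$ is not a point mass for some position $h\in\Sigma^{t-1}$.
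\end{definition}

The classical side comprises chance and any number of players, and the opponent may be a coalition. From now on we fix a game, a behaviour $\beta$, and a set $R\subseteq C$ of \emph{checked rounds} that contains all random rounds. Let $Z$ be the set of \emph{possible plays}: the legal plays $z$ with $\beta(z_t|z_{<t})>0$ for all $t\in C$. A \emph{node} is a prefix of a possible play. The nodes form a tree. For a distribution $q$ on $Z$, let $q(h)$ be the probability that the play starts with $h$.

\begin{definition}\label{def:fair}
Let $S\subseteq R$. A distribution $q$ on $Z$ is \textbf{$S$-fair} if $q(ha)=q(h)\beta(a|h)$ for all $t\in S$, all nodes $h\in\Sigma^{t-1}$ and all $a$. An $R$-fair distribution is called \textbf{classical}.
\end{definition}

The $S$-fair distributions form a convex set. By taking conditional probabilities, we see that they are exactly the products
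\begin{equation}\label{eq:factor}
q(z)=\prod_{t=1}^n\kappa_t(z_t|z_{<t})\qquad\text{with }\kappa_t=\beta\text{ for }t\in S,
\end{equation}
where each $\kappa_t(\cdot|h)$ is a distribution on the children of the node $h$. In the rounds of $C\setminus R$ each node has only one child. So the classical distributions are exactly those that a randomizing classical opponent can produce against $\beta$.

\subsection{Basic theory of partly fair play}

A quantum opponent will give us an $S$-fair distribution for each $S$. Any one of them may be far from classical. The next two lemmas limit how much they can have in common.

\begin{lemma}[Cut and paste]\label{lem:cut}
Let $q_1$ be $S$-fair and let $q_2$ be $(R\setminus S)$-fair. There are a classical distribution $q$ and a distribution $q'$ on $Z$ with $q_1(z)q_2(z)=q(z)q'(z)$ for all $z$.
\end{lemma}
\begin{proof}
Write $q_1$ and $q_2$ as in~\eqref{eq:factor}, and exchange their factors for the rounds in $R\setminus S$. The first product then has the factor $\beta$ in every round of $R$. \qed
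\end{proof}

For an integer $K\ge2$, let $\E_S$ denote expectation over a random $S\subseteq R$ that contains each round independently with probability $1-1/K$. Thus $S$ has probability $\pi(S)=(K-1)^{|S|}K^{-|R|}$. Put
\[
\Phi(u)=(1-u)\,u^{1/(K-1)},\qquad c_K=\Phi(1/K)=\Bigl(1-\frac1K\Bigr)K^{-1/(K-1)} .
\]
The derivative of $\Phi$ has the sign of $1-Ku$, so $\Phi$ decreases strictly from $c_K$ to $0$ on $[1/K,1]$. Given a payoff $w\colon Z\to[0,1]$ for the classical side, its \emph{guarantee} is the minimum of $\sum_zq(z)w(z)$ over all classical $q$.

\begin{lemma}\label{lem:bet}
Let $w\colon Z\to[0,1]$ have guarantee $\rho$, and let $q_S$ be $S$-fair for each $S\subseteq R$. Then
\[
\sum_{z\in Z}\bigl(1-w(z)\bigr)\Bigl(\E_S\sqrt{q_S(z)}\Bigr)^2\ \le\ 1-c_K\rho .
\]
\end{lemma}
\begin{proof}
Define $V$ on nodes by backward induction. Put $V=w$ on $Z$, put $V(h)=\sum_a\beta(a|h)V(ha)$ if the next round is checked, and put $V(h)=\min_aV(ha)$ otherwise. Here $ha$ ranges over the children of $h$. At the root $V$ equals $\rho$.

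Define $U(h)\in[1/K,1]$ by $\Phi(U(h))=c_KV(h)$, and let $U_0$ be its value at the root. Then $U$ does not increase in unchecked rounds. We have $1-U_0\ge\Phi(U_0)=c_K\rho$. For $z\in Z$ we have $1-U(z)\le K^{1/(K-1)}c_Kw(z)\le w(z)$. So it suffices to prove
\begin{equation}\label{eq:betgoal}
\sum_zU(z)\Bigl(\E_S\sqrt{q_S(z)}\Bigr)^2\le U_0 .
\end{equation}

Consider a node $h$ followed by a checked round. Write $u=U(h)$ and $\nu_a=U(ha)/u$. If $u=1/K$, then $V$ equals $1$ on $h$ and on all its children, so all $\nu_a$ are $1$. Hence $0<\nu_a<K$ in every case, and we may put
\begin{equation}\label{eq:m}
m_a=\frac{(K-1)\nu_a}{K-\nu_a},\qquad\text{so that}\qquad\frac{m_a}{\nu_a}=1-\frac1K+\frac{m_a}K .
\end{equation}
We claim that $\sum_a\beta(a|h)m_a\le1$. This is clear if $u=1/K$, so let $u>1/K$. The inequality of arithmetic and geometric means gives $\nu_a\bigl(\frac{K-\nu_a}{K-1}\bigr)^{K-1}\le1$, that is, $\nu_a^{1/(K-1)}\le m_a/\nu_a$. Divide $\Phi(u)=\sum_a\beta(a|h)\Phi(u\nu_a)$ by $u^{1/(K-1)}$. Since $u\nu_a\le 1$, we get
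\[
1-u\ \le\ \sum_a\beta(a|h)(1-u\nu_a)\frac{m_a}{\nu_a}\ =\ 1-\frac1K-\Bigl(u-\frac1K\Bigr)\sum_a\beta(a|h)m_a ,
\]
which proves the claim.

Let $\nu_t(z)$ and $m_t(z)$ be these numbers for round $t\in R$ of the play $z$, and put $F_S(z)=\prod_{t\in S}m_t(z)$. Summing~\eqref{eq:factor} from the last round backwards and using the claim gives $\sum_zq_S(z)F_S(z)\le1$. By~\eqref{eq:m},
\[
\E_S\frac1{F_S(z)}=\prod_{t\in R}\Bigl(\frac1K+\frac{1-1/K}{m_t(z)}\Bigr)=\prod_{t\in R}\frac1{\nu_t(z)}\le\frac{U_0}{U(z)} .
\]
Cauchy--Schwarz now yields $U(z)\bigl(\E_S\sqrt{q_S(z)}\bigr)^2\le U_0\,\E_S[q_S(z)F_S(z)]$. Summing over $z$ gives~\eqref{eq:betgoal}. \qed
\end{proof}

\section{Quantum games with chance}\label{sec:quantum}

Let $k\ge1$ and $K=2^k$, and encode the elements of each $\Sigma^t$ injectively as bit vectors. For each $t\in R$ the classical side independently draws a \emph{key}, consisting of a uniformly random binary matrix $H_t$ and vector $d_t$. The key defines the function $r_t(y)=H_ty+d_t\in\F_2^k$ on $\Sigma^t$. Any three distinct vectors over $\F_2$ are affinely independent, so the values of $r_t$ are uniform and three-wise independent.

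\begin{definition}\label{def:match}
In a \textbf{match with $k$ check bits}, the board after $t$ rounds is a Hilbert space with orthonormal basis $\Sigma^t$. The opponent has a finite-dimensional quantum memory. Round $t$ proceeds as follows.
\begin{enumerate}
\item If $t\in C$, the classical side applies an isometry of the form
\[
B_t\ket h=\sum_a\sqrt{\beta(a|h)}\,\ket{ha}\ket{e_{ha}},
\]
where the $\ket{e_{ha}}$ are arbitrary unit vectors in a new register.
\item If $t\in R$, it then applies $T_t\ket y=\ket y\ket{r_t(y)}$ to the board.
\item The registers holding $e_{ha}$ and $r_t(y)$ join the opponent's memory. She applies an arbitrary isometry to the board and her memory. If $t\notin C$, it lengthens the board by one symbol.
\end{enumerate}
Only the $T_t$ depend on the keys. After round $n$ the opponent presents the board and $k$ qubits for each $t\in R$. These are measured in the standard basis, with results $z$ and $(b_t)_{t\in R}$. The play is \textbf{accepted} if $z\in Z$ and $b_t=r_t(z_{\le t})$ for all $t\in R$. Otherwise the opponent has committed a \textbf{foul}.

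We write $\acc(z)$ for the probability, over keys and measurement, that $z$ is obtained and accepted, and $\acc(E)=\sum_{z\in E}\acc(z)$. The \textbf{foul probability} is $\eps=1-\acc(Z)$.
\end{definition}

\begin{remark}
Measurements and random choices of the opponent are included by purification. Equal vectors $e_{ha}$ describe a die rolled in superposition. An ordinary die, which selects a deterministic move for every $h$, is described by letting $e_{ha}$ record the roll. In that case the opponent learns, after each round, what was played on every component of the superposition. Note also that the classical side writes on blank qubits of its own, as in~\cite{GYZ}.
\end{remark}

\begin{remark}\label{rem:valid}
One may regard the check bits as part of the move, in a padded game whose rules ignore them. Suppose the opponent's moves are valid in the padded game for all keys. By induction, every transcript in the support is then a node with correct check bits, so $\eps=0$. Validity for all keys is thus a special case of $\eps=0$.
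\end{remark}

\begin{example}[The lottery]\label{ex:lottery}
The opponent picks a ticket $i\in\{1,\dots,M\}$. A fair die shows $j\in\{1,\dots,M\}$, and the classical side writes the answer $[i=j]\in\{0,1\}$. A classical opponent gets the answer $1$ with probability $1/M$. Without check bits, a quantum opponent can obtain $M^{-1/2}\sum_i\ket{i,[i=j]}$, look at $j$, and rotate the board to $\ket{j,1}$ while making a final skip move. This is valid in the sense of~\cite{SWS}; it is their flaw amplification. She can do the same in the presence of check bits if she knows the key.
\end{example}

The following lemma contains all the quantum reasoning needed for our two bounds.

\begin{lemma}[Recording]\label{lem:record}
For every match with $k$ check bits there are $S$-fair distributions $q_S$, and nonnegative functions $x_S$ and $p$ on $Z$, such that $x_S^2\le q_S$, $\ \E_S[x_S^2]\le p$, $\ \sum_zp(z)\le1$, and
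\begin{equation}\label{eq:record}
\acc(z)\ \le\ \bigl(\E_Sx_S(z)\bigr)^2+\frac1K\Bigl(p(z)-\E_S[x_S(z)^2]\Bigr)\qquad\text{for all }z\in Z.
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(r)$ be the final state, where $r=(r_t)_{t\in R}$. Let $P_{z,b}$ be the projector for the results $z$ and $b=(b_t)$, and put $P_z=\sum_bP_{z,b}$. The state $\psi(r)$ is a sum of vectors, each depending on one value of each $r_t$. So $\acc(z)$ is a sum of expectations, each involving at most three values of each $r_t$. We may therefore take the $r_t$ to be independent, uniformly random functions.

\emph{Expanding the state.} For $f\in\F_2^k$ put $\ket{\hat f}=K^{-1/2}\sum_c(-1)^{f\cdot c}\ket c$. Then
\[
T_t\ =\ K^{-1/2}\,\mathrm{Id}\otimes\ket{\hat0}\ +\ \sum_y\sum_{f\ne0}(-1)^{f\cdot r_t(y)}\,K^{-1/2}\,\ket y\bra y\otimes\ket{\hat f}.
\]
Hence $\psi(r)=\sum_D\chi_D(r)\psi_D$. Here $D=(D_t)_{t\in R}$, where $D_t$ is either $\bot$, for the first term, or a pair $(y,f)$ with $f\neq0$, in which case we call $y$ a \emph{record}. The factor $\chi_D(r)$ is the product of the signs, and $\psi_D$ does not depend on $r$.

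The number $\|P_z\psi_D\|^2$ is the probability of $(D,z)$ in the following auxiliary experiment. Draw $f_t\in\F_2^k$ uniformly for each $t\in R$. In place of $T_t$, give the opponent $\ket{\hat f_t}$, and measure the board if $f_t\ne0$. The set $S$ of measured rounds has distribution $\pi$. Say that $D$ \emph{matches} $z$ if all its records are prefixes of $z$. Let $p(z)$ be the probability that the final board is $z$. Let $x_S(z)^2$ be the probability, given $S$, that the final board is $z$ and $D$ matches $z$. Clearly $\E_S[x_S^2]\le p$.

\emph{Proof of~\eqref{eq:record}.} Fix $z\in Z$ and $b$, and condition on $r_t(z_{\le t})=b_t$ for all $t\in R$, an event of probability $K^{-|R|}$. The signs belonging to prefixes of $z$ become constants. Put two $D$'s in the same class if they have the same entries $(y,f)$ with $y$ not a prefix of $z$. Within a class the functions $\chi_D$ now agree up to sign, and for different classes they are orthogonal. Summing over $b$ and using the triangle inequality, we get
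\[
\acc(z)=K^{-|R|}\sum_{\text{classes }\mathcal C}\ \sum_b\Bigl\|\sum_{D\in\mathcal C}\pm P_{z,b}\psi_D\Bigr\|^2
\le K^{-|R|}\sum_{\text{classes }\mathcal C}\Bigl(\sum_{D\in\mathcal C}\|P_z\psi_D\|\Bigr)^2 .
\]
A class with $i\ge1$ records that are not prefixes of $z$ has $K^{|R|-i}$ members. By Cauchy--Schwarz it contributes at most $\frac1K\sum_{D\in\mathcal C}\|P_z\psi_D\|^2$. These bounds add up to the last term of~\eqref{eq:record}.

The remaining class consists of the $D$ that match $z$. For each $S$ it has $(K-1)^{|S|}$ members, of total probability $\pi(S)x_S(z)^2$. By Cauchy--Schwarz again,
\[
\sum_{D\text{ matches }z}\|P_z\psi_D\|\ \le\ \sum_S(K-1)^{|S|/2}\sqrt{\pi(S)}\,x_S(z)\ =\ K^{|R|/2}\,\E_Sx_S(z).
\]
This gives the first term of~\eqref{eq:record}.

\emph{Construction of $q_S$.} Run the auxiliary experiment given $S$. Let $y_1,\dots,y_s$ be the records in order, write $y_j=h_ja_j$ with $a_j\in\Sigma$, and let $y_{s+1}$ be the final board. By the form of $B_t$, the symbol $a_j$ has distribution $\beta(\cdot|h_j)$ given $y_1,\dots,y_{j-1}$ and $h_j$.

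Build a random play as follows. Start from the empty string and follow the list $h_1,y_1,\dots,h_s,y_s,y_{s+1}$ as long as each entry is a node that has the previous entry as a prefix. If an entry fails this test, finish the play from the previous entry, letting a fixed classical opponent play against $\beta$ with fresh randomness. If $h_j$ passes the test then so does $y_j$, with probability one. So in each round of $S$ the new symbol has distribution $\beta$ given the preceding ones, whether or not a failure has occurred. The distribution $q_S$ of the play is therefore $S$-fair. If the final board is $z\in Z$ and $D$ matches $z$, the play is $z$. Hence $x_S^2\le q_S$. \qed
\end{proof}

\subsection{Resilience of a randomizing classical player}

For $k=1$ the set $S$ is uniformly distributed, so it is exponentially unlikely that every checked round is measured. However, $S$ and its complement have the same distribution, and together they cover all checked rounds.

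\begin{theorem}\label{thm:main}
For every match with one check bit and foul probability $\eps$, there is a classical distribution $q$ such that
\begin{equation}\label{eq:main}
\arcsin\sqrt{\acc(E)}\ \le\ \arcsin\sqrt{q(E)}+\arcsin\sqrt\eps\qquad\text{for all }E\subseteq Z .
\end{equation}
In particular $\acc(E)\le q(E)+\sqrt\eps$, and $\acc=q$ if $\eps=0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:record}, and put $\gamma=\E_S[x_Sx_{R\setminus S}]$. Since $S$ and $R\setminus S$ have the same distribution, we have $\gamma\le\E_S[x_S^2]\le p$ and
\[
(\E_Sx_S)^2\ \le\ \E_S\Bigl[\Bigl(\frac{x_S+x_{R\setminus S}}2\Bigr)^2\Bigr]\ =\ \frac{\E_S[x_S^2]+\gamma}2 .
\]
So~\eqref{eq:record} gives $\acc\le(p+\gamma)/2$. Summing over $Z$ and over $E$, we obtain
\begin{equation}\label{eq:gamma}
\gamma(Z)\ge1-2\eps,\qquad\acc(E)\ \le\ \gamma(E)+\frac{1-\gamma(Z)}2\ \le\ \gamma(E)+\eps .
\end{equation}

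By Lemma~\ref{lem:cut} we can write $q_Sq_{R\setminus S}=\tilde q_Sq'_S$, with $\tilde q_S$ classical and $q'_S$ a distribution. Put $q=\E_S\tilde q_S$, which is classical, and $q'=\E_Sq'_S$. By Cauchy--Schwarz, $\gamma\le\E_S\sqrt{\tilde q_Sq'_S}\le\sqrt{qq'}$.

Now fix $E$, and write $q(E)=\sin^2\alpha$, $q'(E)=\sin^2\alpha'$ and $\eps=\sin^2\phi$, with all angles in $[0,\pi/2]$. Cauchy--Schwarz gives $\gamma(E)\le\sin\alpha\sin\alpha'$ and $\gamma(Z\setminus E)\le\cos\alpha\cos\alpha'$. By~\eqref{eq:gamma} we get $\cos2\phi\le\cos(\alpha'-\alpha)$, and so $\alpha'\le\alpha+2\phi$.

If $\alpha+2\phi\le\pi/2$, then~\eqref{eq:gamma} yields
\[
\acc(E)\le\sin\alpha\,\sin(\alpha+2\phi)+\sin^2\phi=\sin^2(\alpha+\phi).
\]
Otherwise $\acc(E)\le1-\eps$ gives $\arcsin\sqrt{\acc(E)}\le\pi/2-\phi<\alpha+\phi$. This proves~\eqref{eq:main}.

The bound $\acc(E)\le q(E)+\sqrt\eps$ follows from $\sin^2\theta-\sin^2\alpha=\sin(\theta+\alpha)\sin(\theta-\alpha)$. If $\eps=0$, then $\acc\le q$ and both have total mass $1$. \qed
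\end{proof}

The most elementary case, $R=\varnothing$ and $\eps=0$, involves neither keys nor check bits. For two players and no chance it is~\cite[Theorem~21]{SWS}.

\begin{corollary}\label{cor:sure}
In a finite perfect-information game with chance and any number of players, let $\ket\varphi$ be a superposition of positions of equal length. Suppose that a player can classically force an outcome in $\mathcal T$, with certainty, from each position in its support. Then this player can force an outcome in $\mathcal T$ from $\ket\varphi$ by deterministic classical moves, against arbitrary valid quantum moves of the other players and of chance.
\end{corollary}
\begin{proof}
Keep only the plays through the support of $\ket\varphi$. Let $C$ be the player's remaining rounds, let $\beta$ be a deterministic forcing strategy, and let $R=\varnothing$. Every play in $Z$ has its outcome in $\mathcal T$. Any sequence of valid moves by the others, preceded by the preparation of $\ket\varphi$, defines an opponent. She has $\eps=0$ by Remark~\ref{rem:valid}. So the measured play has a classical distribution on $Z$. \qed
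\end{proof}

\subsection{Playing against a reckless opponent}

Theorem~\ref{thm:main} is strongest when fouls are rare. With a few more check bits, the classical side is also protected against an opponent who accepts a large risk of being caught.

\begin{theorem}\label{thm:k}
Let $w\colon Z\to[0,1]$ have guarantee $\rho$. In a match with $k$ check bits, let the classical side receive $w(z)$ if $z$ is accepted, and $1$ after a foul. With $K=2^k$, its expected payoff against every opponent is at least
\[
\Bigl(1-\frac1K\Bigr)c_K\,\rho\ \ge\ \Bigl(1-\frac{2+\ln K}K\Bigr)\rho .
\]
\end{theorem}
\begin{proof}
Since $\E_S[x_S^2]\ge(\E_Sx_S)^2$, Lemma~\ref{lem:record} gives $\acc\le(1-\frac1K)(\E_S\sqrt{q_S})^2+\frac1Kp$. By Lemma~\ref{lem:bet}, the expected payoff is
\[
1-\sum_z\acc(z)\bigl(1-w(z)\bigr)\ \ge\ 1-\Bigl(1-\frac1K\Bigr)(1-c_K\rho)-\frac1K\ =\ \Bigl(1-\frac1K\Bigr)c_K\rho .
\]
Finally, $K^{-1/(K-1)}\ge1-\frac{\ln K}{K-1}$ gives $c_K\ge1-\frac{1+\ln K}K$, and $(1-\frac1K)c_K\ge c_K-\frac1K$. \qed
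\end{proof}

Both bounds are met by an opponent who plays many lotteries and biases each of them a little.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}
\item Let $\alpha,\phi>0$ with $\alpha+2\phi<\pi/2$. There is a sequence of matches with one check bit, and of events $E$, such that all classical distributions give $E$ the same probability, this probability tends to $\sin^2\alpha$, the foul probability tends to $\sin^2\phi$, and $\acc(E)$ tends to $\sin^2(\alpha+\phi)$.
\item For every $k$, the factor $(1-\frac1K)c_K$ in Theorem~\ref{thm:k} cannot be replaced by any number greater than $c_K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lottery}. \qed
\end{proof}

\begin{remark}
We have $1-c_K=(1+\ln K)/K+O(K^{-2}\ln^2K)$. So over all finite games, the supremum of the fraction of a guarantee that is lost in a match with $k$ check bits is $(k\ln2+O(1))\,2^{-k}$.
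\end{remark}

\subsection{Playing a secret strategy}

The strategy of the classical side can itself serve as the secret. A \emph{pure strategy} $\sigma$ selects a legal move in each position where the classical side moves. It is played by $B_t^\sigma\ket h=\ket{h\sigma(h)}$, with no side register and no check bits. On strings that are not positions, all $\sigma$ write the same fixed symbol. We say that a legal play \emph{follows} $\sigma$ if its moves in the rounds of $C$ are those selected by $\sigma$.

\begin{theorem}\label{thm:secret}
Suppose the classical side has at least two legal moves in every position where it moves. Consider a quantum opponent whose operations do not depend on $\sigma$, and whose foul probability is zero against every pure strategy $\sigma$. Then a single randomizing classical opponent produces the same distribution of plays as she does, against every $\sigma$.
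\end{theorem}
\begin{proof}
Let $\psi(\sigma)$ be the final state. By assumption, $P_z\psi(\sigma)=0$ unless $z$ follows $\sigma$.

Let $z$ follow both $\sigma$ and $\sigma'$, and suppose these differ in a single position, of length $t-1$. That position is not $z_{<t}$. Obtain $\tau$ and $\tau'$ from $\sigma$ and $\sigma'$ by changing the move at $z_{<t}$ to one and the same legal move other than $z_t$. Then $B_t^\sigma-B_t^{\sigma'}=B_t^\tau-B_t^{\tau'}$, and the four strategies agree in all other rounds. Hence
\[
\psi(\sigma)-\psi(\sigma')=\psi(\tau)-\psi(\tau').
\]
The projector $P_z$ annihilates both terms on the right. By changing one position at a time, we see that $\omega(z)=\|P_z\psi(\sigma)\|^2$ is the same for all $\sigma$ that $z$ follows.

For a position $h$, let $\omega_\sigma(h)$ be the sum of $\omega(z)$ over the legal plays that extend $h$ and follow $\sigma$ from $h$ onwards. It depends only on the moves of $\sigma$ at $h$ and its extensions. We may change $\sigma$ on the proper prefixes of $h$ so that it agrees with $h$. Then $1-\omega_\sigma(h)$ is the sum of $\omega(z)$ over the plays that follow $\sigma$ and avoid $h$. This sum does not depend on the moves at $h$ and its extensions. So $\omega(h):=\omega_\sigma(h)$ does not depend on $\sigma$.

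It follows that $\omega$ equals $1$ at the root, that $\omega(ha)=\omega(h)$ for each legal move $a$ of the classical side, and that $\omega(h)=\sum_a\omega(ha)$ when the opponent moves. Let the classical opponent play $a$ in $h$ with probability $\omega(ha)/\omega(h)$, and arbitrarily if $\omega(h)=0$. She reaches each play $z$ that follows $\sigma$ with probability $\omega(z)$. \qed
\end{proof}

\begin{remark}
Since one classical opponent serves for all $\sigma$, the strategy may be drawn from any distribution, and may be correlated with hidden information on which the payoff depends. In particular, an opponent as in Theorem~\ref{thm:secret} gains nothing against an imperfect player.
\end{remark}

\begin{remark}
The assumption of two legal moves can be arranged by adding a dummy bit to each move, but it cannot be omitted. Let the opponent have three first moves, one with two replies and two with a forced reply. She can make the first, read the reply, and accordingly rewrite the board to the second or the third play. She never fouls, and no classical opponent behaves like this.
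\end{remark}

\section{Applications: Equilibria against quantum deviations}\label{sec:app}

In a game with several players, one would like classical equilibria to stay stable when one player starts using quantum operations.

\begin{corollary}
Take a Nash equilibrium in behaviour strategies of a finite perfect-information game with chance and payoffs in $[0,1]$. Let one player deviate to an arbitrary quantum strategy, in a match where the random rounds of chance and of the other players are checked.
\begin{enumerate}
\item With one check bit, and payoff $-F<0$ for a foul, she gains at most $1/(4F)$.
\item With $k$ check bits, and payoff $0$ for a foul, she gains at most $(2+k\ln2)2^{-k}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $g$ be her payoff function and $v$ her equilibrium payoff. The maximum of $\sum_zq(z)g(z)$ over classical $q$ is $v$. For the first claim, apply Theorem~\ref{thm:main} to the sets $\{g>s\}$ and integrate over $s\in[0,1]$. Her payoff is at most $v+\sqrt\eps-F\eps\le v+1/(4F)$. For the second, apply Theorem~\ref{thm:k} to $w=1-g$, which has guarantee $1-v$. \qed
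\end{proof}

For example, sixteen check bits per random move keep the gain below $1/5000$, however long the game lasts.

\section{Conclusion and outlook}\label{sec:conclusion}

In finite games of perfect information, guarantees that hold with certainty survive valid quantum play for any number of players and in the presence of chance. Other guarantees can fail completely under the rules of~\cite{SWS}. One secretly keyed bit per random move restores them against an opponent who never fouls, and Theorem~\ref{thm:main} gives the trade-off against one who sometimes does.

Three questions remain. First, we have located the best factor in Theorem~\ref{thm:k} only between $(1-\frac1K)c_K$ and $c_K$. Second, our attacks concern the check bits of Definition~\ref{def:match}, and another use of the same number of qubits might do better. Third, Theorems~\ref{thm:main} and~\ref{thm:k} assume that each classical move is drawn afresh from a distribution determined by the board. For secrets that persist over several rounds, such as a hand of cards, we have proved only the exact statement of Theorem~\ref{thm:secret}.

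\appendix
\section{Omitted theory and proofs (The repeated lottery)}\label{app:lottery}

Play the lottery of Example~\ref{ex:lottery} $\ell$ times in a row, with $k$ check bits on each answer. Let $E$ be the event that some answer is $1$, and put $\delta=1/M$. Every classical distribution gives $E$ the probability $1-(1-\delta)^\ell$.

\begin{lemma}\label{lem:attack}
Fix $\rho\in(0,1)$ and $\lambda\in(1/K,1)$, and let $u\in(\lambda,1)$ satisfy $\Phi(u)=\rho\,\Phi(\lambda)$. Take $\ell=\lceil M\ln(1/\rho)\rceil$, so that $(1-\delta)^\ell\to\rho$ as $M\to\infty$. There are opponents for which
\[
\acc(E)+\lambda\,\acc(Z\setminus E)\ \longrightarrow\ u .
\]
\end{lemma}
\begin{proof}
In each lottery the opponent submits the uniform superposition of tickets. Fix the earlier board $h$ and the roll $j$, and write $y_i=(i,[i=j])$. The new ticket, answer and check registers are in the state $\sqrt\delta\sum_i\ket{y_i}\ket{r_t(hy_i)}$.

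If $h$ already contains an answer $1$, she does nothing. Otherwise she applies a unitary to the ticket and answer, controlled on the check register being $\ket{\hat0}$. For a parameter $\eta\in[0,1]$, this unitary maps
\[
\sqrt\delta\sum_i\ket{y_i}\ \longmapsto\ \sum_i\zeta_i\ket{y_i},\qquad\text{where }\zeta_j=\sqrt\eta\text{ and }\zeta_i=\sqrt{\frac{1-\eta}{M-1}}\text{ for }i\ne j.
\]
Every standard basis vector has inner product $K^{-1/2}$ with $\ket{\hat0}$. So the amplitude of $\ket{y_i}\ket{r_t(hy_i)}$ becomes $(1-\frac1K)\sqrt\delta+\frac1K\zeta_i$, for every key. The probabilities of a correct check together with answer $1$ and with answer $0$ are, respectively,
\[
p_1=\Bigl(\bigl(1-\tfrac1K\bigr)\sqrt\delta+\tfrac1K\sqrt\eta\Bigr)^2,\qquad
p_0=\Bigl(\bigl(1-\tfrac1K\bigr)\sqrt{1-\delta}+\tfrac1K\sqrt{1-\eta}\Bigr)^2 .
\]
Later operations use these registers only as controls in the standard basis, so the probabilities of successive lotteries multiply.

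Give the opponent a score of $1$ for an accepted play in $E$, of $\lambda$ for any other accepted play, and of $0$ for a foul. Let $v_s$ be her expected score when $s$ lotteries remain, all earlier answers are $0$, and all earlier checks are correct. Then $v_0=\lambda$ and $v_{s+1}=p_1+p_0v_s$. In this step she chooses $\eta=m^2\delta$ with $m=(K-1)/(Kv_s-1)$. Then $p_1=\delta m^2v_s^2$ and $p_0=1-\delta(1-\frac1K+\frac{m^2}K)+O(\delta^2)$, which gives
\[
v_{s+1}=v_s+\delta\,G(v_s)+O(\delta^2),\qquad G(v)=\frac{(K-1)v(1-v)}{Kv-1}=-\frac{\Phi(v)}{\Phi'(v)} .
\]
Fix $\lambda'\in(1/K,\lambda)$. As long as $v_s\in[\lambda',1]$, the error term is uniform and $\eta\le1$ for large $M$. Since $v_s\le1$, $G\ge0$ on this interval, and $\ell\delta^2\to0$, induction shows that $v_s$ stays in $[\lambda',1]$ for all $s\le\ell$ when $M$ is large.

The recursion is thus Euler's method, with local error $O(\delta^2)$, for the equation $v'=G(v)$ with $v(0)=\lambda$, and $G$ is smooth on $[\lambda',1]$. The solution satisfies $\Phi(v(x))=e^{-x}\Phi(\lambda)$. Hence $v_\ell\to v(\ln(1/\rho))=u$. \qed
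\end{proof}

\begin{proof}[of Theorem~\ref{thm:sharp}]
\emph{Statement 1.} Let $K=2$ and $\rho=\cos^2\alpha$, and define $\lambda$ by $\lambda\sin2\phi=(1-\lambda)\sin(2\alpha+2\phi)$. Since $\sin(2\alpha+2\phi)-\sin2\phi=2\cos(\alpha+2\phi)\sin\alpha>0$, we have $\frac12<\lambda<1$. Consider
\[
J(\theta)=(1-\lambda)\sin^2(\alpha+\theta)+\lambda\cos^2\theta=\tfrac12+\tfrac12\,\mathrm{Re}\bigl(\xi e^{2i\theta}\bigr),\qquad\xi=\lambda-(1-\lambda)e^{2i\alpha}.
\]
We have $|\xi|^2=1-4\rho\lambda(1-\lambda)$. So the maximum $(1+|\xi|)/2$ of $J$ is the number $u$ of Lemma~\ref{lem:attack}. As $\xi$ has positive real part and negative imaginary part, $J$ has exactly one critical point in $[0,\pi/2]$, and the maximum is attained there. By the choice of $\lambda$, this point is $\phi$.

Take the opponents of Lemma~\ref{lem:attack}. Let $(W,\sin^2\theta)$, with $\theta\in[0,\pi/2]$, be any limit point of $(\acc(E),\eps)$, and put $\bar\theta=\min(\theta,\pi/2-\alpha)$. Theorem~\ref{thm:main} gives $W\le\sin^2(\alpha+\bar\theta)$. Since $\acc(Z\setminus E)=1-\eps-\acc(E)$, we have
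\[
u=(1-\lambda)W+\lambda\cos^2\theta\ \le\ J(\bar\theta)\ \le\ u .
\]
Hence $\bar\theta=\phi<\pi/2-\alpha$, so $\theta=\phi$ and $W=\sin^2(\alpha+\phi)$. This holds for every limit point, which proves the statement.

\emph{Statement 2.} Let $w$ be $0$ on $E$ and $1$ elsewhere, so that its guarantee tends to $\rho$. Modify the opponent of Lemma~\ref{lem:attack} as follows. After the last lottery she measures the board. If all answers are $0$, she replaces the last ticket by the last roll, the last answer by $1$, and the last check bits by uniformly random ones. These are correct with probability $1/K$. Her new probability of an accepted play in $E$ is at least the old value of $\acc(E)+\frac1K\acc(Z\setminus E)$, and so at least $u-(\lambda-\frac1K)-o(1)$.

From $\Phi(u)=\rho\Phi(\lambda)$ we get $1-u\le\rho\,c_Ku^{-1/(K-1)}$. Since $u\ge1/K$, this implies $u\ge1-\rho$. The expected payoff of the classical side is therefore at most
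\[
\rho\,c_K(1-\rho)^{-1/(K-1)}+\Bigl(\lambda-\frac1K\Bigr)+o(1).
\]
Given $c>c_K$, choose first $\rho$ small, then $\lambda$ close to $1/K$, and then $M$ large. The payoff is then less than $c$ times the guarantee. \qed
\end{proof}

\end{document}
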